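# A short proof of consistency and duality for a regularization of Prandtl–Reuss perfect plasticity

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 74C05, 49N15, 49J45.

*Key words and phrases.* Perfect plasticity, Prandtl–Reuss plasticity, duality gap, penalty method, bounded deformation.

**Abstract.** Hintermüller and Rösel proved that a primal-dual regularization of the time-incremental problem of small-strain perfect plasticity is consistent under the safe-load condition: the stresses converge strongly, and the displacements accumulate at solutions in the space of functions of bounded deformation. We give a short proof of this theorem under the same assumptions. The regularized displacement is written down from the equilibrium residual of the regularized stress, and the theorem follows by passing to the limit in a single inequality. Neither Fenchel's duality theorem nor Γ-convergence is used. The existence of solutions to the limit problem and the absence of a duality gap, which are prerequisites of the original proof, become consequences.

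## 1. Introduction

The existence theory of quasi-static perfect plasticity goes back to Johnson [3] and Suquet [7], who obtained solutions as limits of penalized, or visco-plastic, problems. Since shear bands may form, the displacement has to be sought in the space $BD(\Omega)$ of functions of bounded deformation [8], and the plastic strain is a measure. Building on the stress-strain pairing of Kohn and Temam [4], Dal Maso, DeSimone and Mora [1] constructed evolutions from a sequence of incremental minimization problems.

Hintermüller and Rösel [2] rewrote the incremental problem in a reflexive Lebesgue space and identified its dual with the classical stress problem. They then introduced a regularization which penalizes both the yield condition and the equilibrium equation. Their main convergence result [2, Theorem 5.3] states that this scheme is consistent under the safe-load condition. All references to [2] use the numbering and the proofs of the preprint version.

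The proof in [2] first solves the limit problem by the direct method in $BD(\Omega)$. It then applies Fenchel's duality theorem to the limit problem and to the regularized one, with a constraint qualification obtained from the closed range theorem. Finally, it identifies the limit stress by Γ-convergence and compares optimal values to identify the limit displacement.

We proceed in the opposite order and assume nothing about the solvability of the limit problem. Only the regularized stress problem is solved by an existence theorem. Its minimizer $\sigma_\mu$ determines a displacement $u_\mu$ and an elastic strain $e_\mu$ by explicit formulas. These satisfy
$$\hat J(u_\mu,e_\mu)+J^*(\sigma_\mu)\le 0,$$
where $\hat J$ and $J^*$ are the *unregularized* primal and dual objectives. This inequality survives weak limits, whereas completing a square gives the reverse inequality for every feasible stress. Hence the limits solve both problems and there is no gap. The square that was completed then yields strong convergence.

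Several ingredients are borrowed. The functionals, the scheme and the comparison of the regularized with the unregularized primal objective come from [2]. So does the idea of testing with perturbations of the safe stress; related tests appear in Meyer and Walther [6, Section 3 and Lemma 4.3]. Our Lemma 3.1 does the work of [2, Lemmas 3.2 and 3.3] with one test, by treating interior and boundary strain as a single measure, as in [1]. Constructing solutions by penalization follows [3, 7], and reading a multiplier off a penalty residual is a classical device; see McShane [5]. Our contribution is the shorter argument that results from combining them.

The paper is organized as follows. Section 2 fixes the setting and lists the three standard facts about $BD(\Omega)$ that we need. Section 3 states the incremental problems and proves two lower bounds. Section 4 contains the proof of the consistency theorem, which also gives the duality theorem [2, Theorem 4.1]. In Section 5 we deduce the optimality conditions and the equivalence with the formulation in measures [2, Theorem 3.4]. For this equivalence only, we quote the same representation of the dissipation from [1] that is quoted in [2].

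## 2. Prandtl–Reuss plasticity and functional analytic setting

### 2.1. Geometry and material

Let $N\in\{2,3\}$ and $N':=N/(N-1)$. The body occupies a bounded connected $C^2$-domain $\Omega\subset\mathbb R^N$ with outer unit normal $\nu$. The boundary consists of disjoint relatively open sets $\Gamma_0\neq\emptyset$ and $\Gamma_1$ and their common $C^2$-interface. The body is clamped on $\Gamma_0$. Note that $\Omega\cup\Gamma_0=\overline\Omega\setminus\overline\Gamma_1$.

We write $\mathbb M$ for the symmetric $N\times N$ matrices with the Frobenius norm, $\mathbb M_0$ for the trace-free ones, and $\operatorname{dev}$ for the orthogonal projection onto $\mathbb M_0$. The elasticity tensor $\mathbb C:\mathbb M\to\mathbb M$ is symmetric and positive definite. The yield set $\mathbb K_0$ is a compact convex neighborhood of the origin in $\mathbb M_0$.

Let $Q:=L^2(\Omega;\mathbb M)$, with scalar product $(\cdot,\cdot)$ and equivalent norm $\|e\|_{\mathbb C}:=(\mathbb Ce,e)^{1/2}$. For vector fields we set $\|u\|_s^s:=\sum_i\int_\Omega|u_i|^s\,dx$. Duality pairings are denoted by $\langle\cdot,\cdot\rangle$, and the total variation of a measure by $\|\cdot\|_M$.

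### 2.2. Displacements and strains

The space $BD(\Omega)$ consists of all $u\in L^1(\Omega)^N$ for which $\varepsilon(u)=\frac12(\nabla u+\nabla u^\top)$ is a finite measure. Its norm is $\|u\|_1+\|\varepsilon(u)\|_M$. We use the following facts; see [8, Chapter II] and [1, Section 2].

**(B1)** $BD(\Omega)$ embeds continuously into $L^{N'}(\Omega)^N$. A weakly\* convergent sequence in $BD(\Omega)$ is bounded and converges in $L^1$, hence weakly in $L^{N'}$.

**(B2)** Each $u\in BD(\Omega)$ has a trace in $L^1(\partial\Omega)^N$. With $a\odot b:=\frac12(ab^\top+ba^\top)$,
$$\int_\Omega\tau:d\varepsilon(u)+\langle u,\operatorname{Div}\tau\rangle=\int_{\partial\Omega}\tau:(u\odot\nu)\,d\mathcal H^{N-1}\qquad\forall\,\tau\in C^1(\overline\Omega;\mathbb M).$$

**(B3)** There is a constant $c$ such that $\|u\|_{BD(\Omega)}\le c\,(\|\varepsilon(u)\|_M+\|u\|_{L^1(\Gamma_0)})$ for all $u\in BD(\Omega)$.

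For $[u,e]\in BD(\Omega)\times Q$, define the measure $p(u,e)\in M(\Omega\cup\Gamma_0;\mathbb M)$ by
$$p(u,e):=\varepsilon(u)-e\ \text{ in }\Omega,\qquad p(u,e):=-(u\odot\nu)\,\mathcal H^{N-1}\ \text{ on }\Gamma_0 .$$
The admissible states form the linear space
$$W_{\rm ad}:=\{[u,e,p(u,e)]:\ [u,e]\in BD(\Omega)\times Q,\ \operatorname{tr}p(u,e)=0\}.$$
Since $|a\odot\nu|\ge|a|/\sqrt2$, (B3) implies
$$\|u\|_{BD(\Omega)}\le c\,\big(\|e\|_Q+\|p(u,e)\|_M\big).\tag{2.1}$$

### 2.3. Stresses

Stresses belong to the reflexive Banach space
$$\Sigma:=\{\sigma\in Q:\operatorname{Div}\sigma\in L^N(\Omega)^N\},\qquad\|\sigma\|_\Sigma:=\|\sigma\|_Q+\|\operatorname{Div}\sigma\|_N .$$
For $g\in L^\infty(\Gamma_1)^N$, let $\Sigma_g$ be the closed affine set of all $\sigma\in\Sigma$ with $\sigma\nu=g$ on $\Gamma_1$. This condition means that
$$(\sigma,\varepsilon(v))+\langle v,\operatorname{Div}\sigma\rangle=\int_{\Gamma_1}g\cdot v\,d\mathcal H^{N-1}$$
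for all $v\in H^1(\Omega)^N$ that vanish on $\Gamma_0$. We further set
$$S_{\rm ad}:=\{\sigma\in Q:\operatorname{dev}\sigma\in\mathbb K_0\text{ a.e. in }\Omega\},\qquad S_{\rm ad}(g):=S_{\rm ad}\cap\Sigma_g .$$
The set $S_{\rm ad}$ is closed and convex in $Q$.

Let $\mathcal T$ consist of the restrictions to $\overline\Omega$ of the fields in $C_c^\infty(\mathbb R^N\setminus\overline\Gamma_1;\mathbb M)$. Then $\Sigma_g+\mathcal T\subset\Sigma_g$. By the Stone–Weierstrass theorem, applied entrywise, $\mathcal T$ is dense in $C_0(\Omega\cup\Gamma_0;\mathbb M)$.

Finally, let $X:=L^{N'}(\Omega)^N\times Q$, and define the bounded linear operator $\Lambda:X\to\Sigma^*$ by
$$\langle\Lambda[u,e],\sigma\rangle:=-(e,\sigma)-\langle u,\operatorname{Div}\sigma\rangle .$$
For $u\in BD(\Omega)$, formula (B2) gives
$$\langle\Lambda[u,e],\tau\rangle=\int_{\Omega\cup\Gamma_0}\tau:dp(u,e)\qquad\forall\,\tau\in\mathcal T.\tag{2.2}$$

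## 3. The time-incremental problem

### 3.1. Problem statement

We fix one time step. Its data are the previous state $[u^{n-1},e^{n-1},p^{n-1}]\in W_{\rm ad}$ and the current forces $f\in L^N(\Omega)^N$ and $g\in L^\infty(\Gamma_1)^N$. We put $\hat p^{n-1}:=\Lambda[u^{n-1},e^{n-1}]$. The following condition is in force from now on.

**Assumption (Safe-load condition).** *There are $\hat\sigma\in\Sigma_g$ and $\rho>0$ such that $-\operatorname{Div}\hat\sigma=f$ and, for a.e. $x\in\Omega$,*
$$\operatorname{dev}\hat\sigma(x)+\xi\in\mathbb K_0\qquad\text{for all }\xi\in\mathbb M_0\text{ with }|\xi|\le\rho .$$

For $[u,e]\in X$ and $\sigma\in\Sigma$, consider the Lagrangian
$$L(u,e;\sigma):=\tfrac12\|e\|_{\mathbb C}^2-\langle u,f\rangle+\langle\Lambda[u,e]-\hat p^{n-1},\sigma\rangle .$$
The reduced primal problem of [2] and the incremental stress problem read as follows.

**Problem (P$_{\rm red}$).** Minimize over $[u,e]\in X$ the functional
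$$\hat J(u,e):=\sup_{\sigma\in S_{\rm ad}(g)}L(u,e;\sigma).$$

**Problem (D).** Minimize over $\mathcal F:=\{\sigma\in S_{\rm ad}(g):-\operatorname{Div}\sigma=f\}$ the functional
$$J^*(\sigma):=\tfrac12(\mathbb C^{-1}\sigma,\sigma)+\langle\hat p^{n-1},\sigma\rangle .$$

Note that $\hat\sigma\in\mathcal F$. The functional $J^*$ is convex and continuous on $\Sigma$, and $\hat J$ is a supremum of convex continuous functions on $X$. Both are therefore weakly lower semicontinuous.

### 3.2. Two lower bounds

Completing the square in $e$ gives, for all $[u,e]\in X$ and $\sigma\in\Sigma$,
$$L(u,e;\sigma)+J^*(\sigma)=\tfrac12\|e-\mathbb C^{-1}\sigma\|_{\mathbb C}^2-\langle u,\operatorname{Div}\sigma+f\rangle .\tag{3.1}$$
For $\sigma\in\mathcal F$ the last term vanishes. This yields weak duality with a remainder:
$$\hat J(u,e)+J^*(\sigma)\ \ge\ \tfrac12\|e-\mathbb C^{-1}\sigma\|_{\mathbb C}^2\qquad\forall\,[u,e]\in X,\ \sigma\in\mathcal F.\tag{3.2}$$
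The second bound controls the plastic strain.

**Lemma 3.1.** *Let $[u,e]\in X$ with $\hat J(u,e)<\infty$. Then $u\in BD(\Omega)$, $[u,e,p(u,e)]\in W_{\rm ad}$, and*
$$\rho\,\|p(u,e)-p^{n-1}\|_M\le\hat J(u,e)+J^*(\hat\sigma).\tag{3.3}$$

*Proof.* Denote the right-hand side of (3.3) by $m$. If $\tau\in\mathcal T$ and $|\operatorname{dev}\tau|\le\rho$, then $\hat\sigma+\tau\in S_{\rm ad}(g)$. Moreover, $L(u,e;\hat\sigma)\ge-J^*(\hat\sigma)$ by (3.1). Hence
$$\langle\Lambda[u,e]-\hat p^{n-1},\tau\rangle=L(u,e;\hat\sigma+\tau)-L(u,e;\hat\sigma)\le m .$$
By homogeneity,
$$|\langle\Lambda[u,e]-\hat p^{n-1},\tau\rangle|\le\frac m\rho\,\|\operatorname{dev}\tau\|_\infty\le\frac m\rho\,\|\tau\|_\infty\qquad\forall\,\tau\in\mathcal T.\tag{3.4}$$
Taking $\tau$ with compact support in $\Omega$, we see that the distribution $\varepsilon(u)-e-p^{n-1}$ is a finite measure on $\Omega$. Thus $u\in BD(\Omega)$.

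By (2.2), the left-hand side of (3.4) now equals $|\int\tau:d(p(u,e)-p^{n-1})|$. By density, (3.4) extends in this form to all $\tau\in C_0(\Omega\cup\Gamma_0;\mathbb M)$, which proves (3.3). For $\tau=\varphi I$ with scalar $\varphi$ we have $\operatorname{dev}\tau=0$, so $\operatorname{tr}p(u,e)=\operatorname{tr}p^{n-1}=0$. ∎

## 4. The regularization scheme

### 4.1. The regularized problems

For $\mu>0$, let
$$i_\mu(\sigma):=\frac\mu2\operatorname{dist}_Q(\sigma,S_{\rm ad})^2,\qquad R_\mu(\sigma):=\frac{\mu^{N-1}}N\|\operatorname{Div}\sigma+f\|_N^N+i_\mu(\sigma).$$
Both functions are nonnegative, convex and continuous on $\Sigma$. A stress $\sigma\in\Sigma_g$ belongs to $\mathcal F$ if and only if $R_\mu(\sigma)=0$. We set
$$L_\mu(u,e;\sigma):=L(u,e;\sigma)+\frac1{\mu N'}\|u\|_{N'}^{N'}-i_\mu(\sigma).$$
The scheme of [2] consists of the following two problems.

**Problem (P$_\mu$).** Minimize over $[u,e]\in X$ the functional
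$$\hat J_\mu(u,e):=\sup_{\sigma\in\Sigma_g}L_\mu(u,e;\sigma).$$

**Problem (D$_\mu$).** Minimize over $\sigma\in\Sigma_g$ the functional
$$J_\mu^*(\sigma):=J^*(\sigma)+R_\mu(\sigma).$$

Since $i_\mu$ vanishes on $S_{\rm ad}$, we have
$$\hat J\le\hat J_\mu,\qquad J^*\le J^*_\mu .\tag{4.1}$$

**Proposition 4.1.** *For each $\mu>0$, problem (D$_\mu$) has a unique solution $\sigma_\mu$. With $r_\mu:=\operatorname{Div}\sigma_\mu+f$, the pair*
$$u_\mu:=|\mu r_\mu|^{N-2}\mu r_\mu\ \ \text{(componentwise)},\qquad e_\mu:=\mathbb C^{-1}\sigma_\mu\tag{4.2}$$
*is the unique solution of (P$_\mu$), and*
$$\hat J_\mu(u_\mu,e_\mu)+J_\mu^*(\sigma_\mu)=0.\tag{4.3}$$

*Proof.* The functional $J_\mu^*$ is continuous and strictly convex. It is coercive on $\Sigma$, because the terms $\frac12(\mathbb C^{-1}\sigma,\sigma)$ and $\frac{\mu^{N-1}}N\|\operatorname{Div}\sigma+f\|_N^N$ together dominate the linear term. Hence it has a unique minimizer $\sigma_\mu$ on $\Sigma_g$. As $r_\mu\in L^N(\Omega)^N$, the pair (4.2) lies in $X$.

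Adding the regularizing terms to (3.1), we obtain, with $r:=\operatorname{Div}\sigma+f$,
$$L_\mu(u,e;\sigma)+J_\mu^*(\sigma)=\tfrac12\|e-\mathbb C^{-1}\sigma\|_{\mathbb C}^2+\frac1\mu\Big(\frac{\|u\|_{N'}^{N'}}{N'}-\langle u,\mu r\rangle+\frac{\|\mu r\|_N^N}N\Big).$$
Take $\sigma=\sigma_\mu$. By Young's inequality and its equality case,
$$L_\mu(u,e;\sigma_\mu)\ge-J_\mu^*(\sigma_\mu),\quad\text{with equality exactly for }[u,e]=[u_\mu,e_\mu].\tag{4.4}$$

The derivative of $J_\mu^*-i_\mu$ at $\sigma_\mu$ in a direction $\tau\in\Sigma$ is
$$(e_\mu,\tau)+\langle\hat p^{n-1},\tau\rangle+\langle u_\mu,\operatorname{Div}\tau\rangle=-\langle\Lambda[u_\mu,e_\mu]-\hat p^{n-1},\tau\rangle .$$
Given $\sigma\in\Sigma_g$, compare $\sigma_\mu$ with $\sigma_\mu+t(\sigma-\sigma_\mu)$ in (D$_\mu$). Using the convexity of $i_\mu$, dividing by $t$ and letting $t\downarrow0$, we find
$$\begin{aligned}0&\le-\langle\Lambda[u_\mu,e_\mu]-\hat p^{n-1},\sigma-\sigma_\mu\rangle+i_\mu(\sigma)-i_\mu(\sigma_\mu)\\&=L_\mu(u_\mu,e_\mu;\sigma_\mu)-L_\mu(u_\mu,e_\mu;\sigma).\end{aligned}$$
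So the supremum defining $\hat J_\mu(u_\mu,e_\mu)$ is attained at $\sigma_\mu$, and (4.4) gives (4.3). For every other $[u,e]\in X$, (4.4) gives $\hat J_\mu(u,e)\ge L_\mu(u,e;\sigma_\mu)>-J_\mu^*(\sigma_\mu)$. ∎

### 4.2. Consistency

Parts (ii) and (iii) of the next theorem are [2, Theorem 5.3]. Part (i) contains [2, Theorem 4.1].

**Theorem 4.2 (Consistency and duality).** *In the setting of Section 2, and under the safe-load condition, the following statements hold.*

*(i) Problem (D) has a unique solution $\bar\sigma$. Problem (P$_{\rm red}$) has a solution, all its solutions have the elastic strain $\bar e:=\mathbb C^{-1}\bar\sigma$, and*
$$\min\,(\mathrm P_{\rm red})=-\min\,(\mathrm D).$$

*(ii) As $\mu\to\infty$, we have $\sigma_\mu\to\bar\sigma$ strongly in $\Sigma$ and $e_\mu\to\bar e$ strongly in $Q$.*

*(iii) The family $(u_\mu)_{\mu\ge1}$ is bounded in $BD(\Omega)$. If $\mu_k\to\infty$ and $u_{\mu_k}\overset{*}{\rightharpoonup}\bar u$ in $BD(\Omega)$, then $[\bar u,\bar e]$ solves (P$_{\rm red}$).*

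*Proof.* From (4.1) and (4.3) we obtain
$$\hat J(u_\mu,e_\mu)+J^*(\sigma_\mu)\le0.\tag{4.5}$$

*Step 1 (bounds).* Let $\mu\ge1$, so that $R_\mu\ge\mu R_1$. Comparison with $\hat\sigma$ in (D$_\mu$) gives
$$J_1^*(\sigma_\mu)\le J^*(\sigma_\mu)+\mu R_1(\sigma_\mu)\le J_\mu^*(\sigma_\mu)\le J^*(\hat\sigma).$$
Since $J_1^*$ is coercive, $(\sigma_\mu)$ is bounded in $\Sigma$. Consequently $(e_\mu)$ is bounded in $Q$, the numbers $J^*(\sigma_\mu)$ are bounded, and
$$R_1(\sigma_\mu)\to0\qquad\text{as }\mu\to\infty.\tag{4.6}$$
By (4.5), $\hat J(u_\mu,e_\mu)$ is bounded above. Lemma 3.1 and (2.1) now show that $(u_\mu)$ is bounded in $BD(\Omega)$, and hence in $L^{N'}(\Omega)^N$.

*Step 2 (weak limits).* By reflexivity, every sequence of parameters tending to infinity has a subsequence along which $\sigma_\mu\rightharpoonup\bar\sigma$ in $\Sigma$ and $u_\mu\rightharpoonup\bar u$ in $L^{N'}(\Omega)^N$, for some $\bar\sigma\in\Sigma_g$ and some $\bar u$. Then $e_\mu\rightharpoonup\bar e:=\mathbb C^{-1}\bar\sigma$ in $Q$. Weak lower semicontinuity in (4.6) and (4.5) yields
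$$\bar\sigma\in\mathcal F,\qquad\hat J(\bar u,\bar e)+J^*(\bar\sigma)\le0 .$$
By (3.2), however, $\hat J(u,e)+J^*(\sigma)\ge0$ on all of $X\times\mathcal F$. Therefore $[\bar u,\bar e]$ solves (P$_{\rm red}$), $\bar\sigma$ solves (D), and the two optimal values add up to zero.

For any solution $[u,e]$ of (P$_{\rm red}$) and any solution $\sigma$ of (D), (3.2) now forces $e=\mathbb C^{-1}\sigma$. Hence $e=\bar e$ and $\sigma=\bar\sigma$, which proves (i). In particular, $\bar\sigma$ does not depend on the subsequence, so $\sigma_\mu\rightharpoonup\bar\sigma$ as $\mu\to\infty$. By (B1), the argument applies to every weak\* limit $\bar u$ as in (iii), which proves (iii).

*Step 3 (strong convergence).* By (3.2) and (4.5),
$$\tfrac12\|e_\mu-\bar e\|_{\mathbb C}^2\le\hat J(u_\mu,e_\mu)+J^*(\bar\sigma)\le J^*(\bar\sigma)-J^*(\sigma_\mu).$$
The upper limit of the right-hand side is nonpositive, because $J^*$ is weakly lower semicontinuous. Thus $e_\mu\to\bar e$ and $\sigma_\mu\to\bar\sigma$ in $Q$. Finally, (4.6) gives $\operatorname{Div}\sigma_\mu\to-f=\operatorname{Div}\bar\sigma$ in $L^N(\Omega)^N$. This proves (ii). ∎

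## 5. Consequences for the incremental problem

### 5.1. Primal-dual optimality conditions

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, let $[u,e]\in X$ and $\sigma\in\mathcal F$. Then $[u,e]$ solves (P$_{\rm red}$) and $\sigma$ solves (D) if and only if $\mathbb Ce=\sigma$ and*
$$\langle u-u^{n-1},\operatorname{Div}(\tilde\sigma-\sigma)\rangle+(e-e^{n-1},\tilde\sigma-\sigma)\ge0\qquad\forall\,\tilde\sigma\in S_{\rm ad}(g).\tag{5.1}$$

*Proof.* By Theorem 4.2(i), both are solutions exactly when $\hat J(u,e)+J^*(\sigma)=0$. By (3.1),
$$\hat J(u,e)+J^*(\sigma)=\big(\hat J(u,e)-L(u,e;\sigma)\big)+\tfrac12\|e-\mathbb C^{-1}\sigma\|_{\mathbb C}^2 .$$
Both summands are nonnegative. The first vanishes if and only if (5.1) holds. ∎

### 5.2. The formulation in measures

Let $H(\xi):=\sup_{\zeta\in\mathbb K_0}\xi:\zeta$. For a trace-free measure $p$, the dissipation is $D(p):=\int_{\Omega\cup\Gamma_0}H(p/|p|)\,d|p|$. The incremental problem of [1] is the following.

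**Problem (P).** Minimize over $[u,e,p]\in W_{\rm ad}$ the functional
$$J(u,e,p):=\tfrac12\|e\|_{\mathbb C}^2+D(p-p^{n-1})-\langle u,f\rangle-\int_{\Gamma_1}g\cdot u\,d\mathcal H^{N-1}.$$

To relate it to (P$_{\rm red}$), we quote [1, Propositions 2.2 and 2.4], which together state the following. In the setting of Section 2, if $S_{\rm ad}(g)\ne\emptyset$, then
$$D(p)=\int_{\Gamma_1}g\cdot u\,d\mathcal H^{N-1}+\sup_{\sigma\in S_{\rm ad}(g)}\langle\Lambda[u,e],\sigma\rangle\qquad\forall\,[u,e,p]\in W_{\rm ad}.\tag{5.2}$$
This formula was not used in Sections 3 and 4.

**Corollary 5.2.** *Under the assumptions of Theorem 4.2, the map $[u,e]\mapsto[u,e,p(u,e)]$ is a bijection from the solutions of (P$_{\rm red}$) onto those of (P). In particular, (P) has a solution, and its elastic strain is unique. Along any sequence as in Theorem 4.2(iii),*
$$p(u_{\mu_k},e_{\mu_k})\overset{*}{\rightharpoonup}p(\bar u,\bar e)\qquad\text{in }M(\Omega\cup\Gamma_0;\mathbb M_0).$$

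*Proof.* Let $[u,e,p]\in W_{\rm ad}$. Applying (5.2) to $[u-u^{n-1},e-e^{n-1},p-p^{n-1}]\in W_{\rm ad}$ gives
$$J(u,e,p)=\hat J(u,e)-\int_{\Gamma_1}g\cdot u^{n-1}\,d\mathcal H^{N-1},$$
and the last term is a constant. By Lemma 3.1, $\hat J=+\infty$ at every pair that does not come from $W_{\rm ad}$. This proves the bijection, and Theorem 4.2(i) gives existence and the uniqueness of the elastic strain.

By (4.5) and Lemma 3.1, the measures $p(u_{\mu_k},e_{\mu_k})$ are trace-free and bounded. By (2.2), their integrals against each $\tau\in\mathcal T$ converge to the integral of $\tau$ with respect to $p(\bar u,\bar e)$. The density of $\mathcal T$ completes the proof. ∎

### 5.3. Concluding remarks

The proof of Theorem 4.2 sees the geometry of the body only through (B1)–(B3). The regularity of the interface between $\Gamma_0$ and $\Gamma_1$ is needed only for (5.2), and the invariance of $\mathbb M_0$ under $\mathbb C$, which is assumed in [2], is not needed at all. The additional Tikhonov regularization of the stress and the semismooth Newton method of [2, Section 5.2] concern the numerical solution of (D$_\mu$) for fixed $\mu$ and have not been treated here.
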